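# A SQUARE-ROOT LAW FOR COMPLEX SYMMETRIC LINEAR SYSTEMS WITH SEPARATED SINGULAR VALUES AND RANDOM RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare three methods for complex symmetric systems $Ax=b$ in exact arithmetic: conjugate gradients on the normal equations (CGNR), the minimal residual method on the equivalent real symmetric system (MR), and its complex refinement CSYM. Freund observed that MR behaves like CGNR. We prove that, for every nonsingular system and in the quadratic mean over the phase of $b$, $k$ steps of MR gain at most a factor $\sqrt{k+1}$ over $\lfloor k/2\rfloor$ steps of CGNR. This constant is attained for every odd $k$. CSYM obeys a different law. For $b$ uniform on the unit sphere, with high probability its $k$th residual norm is the *square root* of the $k$th CGNR residual norm, up to factors polynomial in the dimension $n$ and in the inverse relative gap of the singular values. These factors do not involve the condition number. Finally, for prescribed distinct singular values and $k<n/2$, CSYM is worst-case optimal among deterministic matrix-vector algorithms, up to one product and factors of the same kind.

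**Key words.** complex symmetric matrices, equivalent real systems, normal equations, CSYM, superlinear convergence, lower bounds

**AMS(MOS) subject classifications.** 65F10, 65Y20, 41A10

## 1. Introduction.

Let $A=A^T$ be a nonsingular complex $n\times n$ matrix. There are two classical ways of solving

$$Ax=b \tag{1.1}$$

with short recurrences and a true minimal residual property. One is CGNR, the conjugate gradient method applied to $A^HAx=A^Hb$. The other, called MR below, applies MINRES [15] to the real symmetric system

$$\begin{bmatrix}\operatorname{Re}A&\operatorname{Im}A\\ \operatorname{Im}A&-\operatorname{Re}A\end{bmatrix}\begin{bmatrix}\operatorname{Re}x\\-\operatorname{Im}x\end{bmatrix}=\begin{bmatrix}\operatorname{Re}b\\ \operatorname{Im}b\end{bmatrix}. \tag{1.2}$$

A third method, CSYM, is due to Bunse-Gerstner and Stöver [3] (see also [5]). It uses the same generating vectors as MR, but allows complex coefficients. We write $c_k$, $m_k$, and $s_k$ for the residual norms of CGNR, MR, and CSYM after $k$ steps. A step of CGNR costs two products with $A$, and a step of either other method costs one. Inclusion of the search spaces gives

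$$s_k\le m_k\le c_{\lfloor k/2\rfloor}. \tag{1.3}$$

Our subject is how much can be gained in these two inequalities.

Freund [9, Theorem 6.4] proved that $m_k=c_{\lfloor k/2\rfloor}$ if the right-hand side of (1.2) has components of equal size along each pair of eigenvectors with opposite eigenvalues. A related result for augmented systems is in [8]. The hypothesis is nongeneric, but Freund found approximate equality in his experiments [9, (6.29)]. No such statement can hold for all data. For instance, if $A$ and $b$ are real, then $m_n=0$, while in general $c_{\lfloor n/2\rfloor}>0$. We show that a single random phase is enough. If $m_k(\theta)$ denotes the MR residual norm for the right-hand side $e^{i\theta}b$, then, for every $A$ and $b$,

$$\frac{c_{\lfloor k/2\rfloor}^2}{k+1}\le\frac1{2\pi}\int_0^{2\pi}m_k(\theta)^2\,d\theta\le c_{\lfloor k/2\rfloor}^2 . \tag{1.4}$$

The lower bound is attained for every odd $k$.

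For CSYM, Huhtanen and Perämäki [12, 13] bounded $s_k$ by the value of a polyanalytic approximation problem whose nodes depend on $b$. We determine the size of $s_k$ for typical $b$ from the singular values alone. Let $\gamma$ be their smallest relative gap, defined in (2.3), and let $b$ be uniform on the unit sphere. If $\gamma>0$, then with probability at least $1-2\delta$,

$$\delta^{3/2}n^{-3}\,c_k\le s_k^2\le(1+\gamma^{-1})\,c_k\quad\text{for all }k. \tag{1.5}$$

The upper bound in fact holds for every unit vector $b$, and the lower bound needs no gap. Thus, up to polynomial factors, MR follows $c_{\lfloor k/2\rfloor}$ and CSYM follows $\sqrt{c_k}$. These curves agree if CGNR converges linearly, and they separate if it converges superlinearly.

We also show that the square root is a barrier for other methods. The lower bounds in [4, 7] apply even to randomized algorithms, but they concern classes described by a condition number or a spectral set, with unrestricted dimension and multiplicities. Here the complete list of singular values is prescribed. For $k<n/2$, we obtain a worst-case bound of square-root form for every deterministic algorithm, including the QMR method of [9].

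Section 2 expresses the three residual norms as extremal problems. Section 3 treats MR, and Section 4 proves (1.5). The bound for general algorithms is derived in Section 5. In Section 6, we compute the savings of CSYM for two families of singular values. Section 7 closes with some open questions.

We assume exact arithmetic, $n\ge2$, $b\neq0$, and the initial guess $0$. For another initial guess, replace $b$ by the initial residual. Norms are Euclidean. We write $\Pi_k$ for the complex polynomials of degree at most $k$, and set $\mathcal P_k:=\{p\in\Pi_k\mid p(0)=1\}$. For a rational function $f$, put $f^\#(z):=\overline{f(\bar z)}$. The symbols $\mathbb P$ and $\mathbb E$ denote probability and expectation, and $\delta$ is always a number in $(0,1)$.

## 2. The three methods in Takagi coordinates.

The material in this section is standard; cf. [9, Section 6] and [12, Section 2].

Define the antilinear map $Cv:=A\bar v$. The matrix in (1.2) is the real representation of $C$, and $C^2=AA^H$. The three methods are characterized by

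$$m_k=\min_{t\in\mathbf R^k}\Big\|b-\sum_{\nu=1}^kt_\nu C^\nu b\Big\|,\quad s_k=\min_{t\in\mathbf C^k}\Big\|b-\sum_{\nu=1}^kt_\nu C^\nu b\Big\|,\quad c_k=\min_{Q\in\mathcal P_k}\|Q(C^2)b\|. \tag{2.1}$$

By Takagi's theorem [11, Corollary 4.4.4], $A=U\Sigma U^T$ with $U$ unitary and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)>0$. We set

$$\lambda_j:=\sigma_j^2,\qquad g:=U^Hb,\qquad g_j=\sqrt{w_j}\,e^{i\varphi_j},\qquad z_j:=e^{-2i\varphi_j}, \tag{2.2}$$

and

$$\gamma:=\min_{j\ne\nu}\frac{|\sigma_j-\sigma_\nu|}{\sigma_j+\sigma_\nu},\qquad \mu:=\min_j|g_j|,\qquad E_k:=\min_{Q\in\mathcal P_k}\max_j|Q(\lambda_j)|. \tag{2.3}$$

Real polynomials suffice in the definitions of $c_k$ and $E_k$.

**PROPOSITION 2.1.** *Write $p\in\mathcal P_k$ as $p(t)=R(t^2)+tS(t^2)$. Then*

$$c_k^2=\min_{Q\in\mathcal P_k}\sum_jw_j|Q(\lambda_j)|^2, \tag{2.4}$$

$$s_k^2=\min_{p\in\mathcal P_k}\sum_jw_j\,|R(\lambda_j)+z_j\sigma_jS(\lambda_j)|^2, \tag{2.5}$$

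$$m_k^2=\min_{p\in\mathcal P_k}\sum_jw_j\big(\cos^2\varphi_j\,|p(\sigma_j)|^2+\sin^2\varphi_j\,|p(-\sigma_j)|^2\big). \tag{2.6}$$

*In particular, (1.3) holds, and $\mu E_k\le c_k\le\|b\|E_k$.*

*Proof.* The $j$th components of $U^HC^{2\nu}b$ and $U^HC^{2\nu+1}b$ are

$$\lambda_j^\nu g_j\qquad\text{and}\qquad\lambda_j^\nu\sigma_j\bar g_j. \tag{2.7}$$

This gives (2.4) and (2.5). For real $p$, we have

$$g_jR(\lambda_j)+\bar g_j\sigma_jS(\lambda_j)=p(\sigma_j)\operatorname{Re}g_j+i\,p(-\sigma_j)\operatorname{Im}g_j .$$

Since complex coefficients do not lower the minimum in (2.6), that formula follows too. The remaining assertions are immediate. □

We will also use the following consequence of the Cauchy–Schwarz inequality. Let $t_1,\dots,t_{k+1}$ be distinct real nodes with Lagrange basis $\ell_1,\dots,\ell_{k+1}$, and let $\omega_j>0$. Then

$$\min_{p\in\mathcal P_k}\sum_j\omega_j|p(t_j)|^2=\Big(\sum_j\ell_j(0)^2/\omega_j\Big)^{-1}. \tag{2.8}$$

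## 3. The equivalent real symmetric system.

We now prove (1.4) and show that it is sharp. We then treat the random right-hand sides used in the experiments of [9].

**3.1. An averaging lemma.** The distribution of the function $F$ in the next proof is classical. It is the circle version of an identity of Boole; see, e.g., [6].

**LEMMA 3.1.** *Let $B$ be a $d\times d$ matrix with $\|B\|\le1$, let $u$ be a unit vector, and put*

$$h_B(\theta):=\inf\big\{\|v\|^2-\operatorname{Re}(e^{i\theta}v^HBv)\ \big|\ u^Hv=1\big\}.$$

*If $\theta$ is uniform on $[0,2\pi)$, then*

$$\mathbb E\,h_B\ge\frac1d\qquad\text{and}\qquad\mathbb P(h_B\le\varepsilon)\le\frac4\pi\sqrt{\varepsilon d}\quad\text{for all }\varepsilon>0.$$

*Proof.* First let $B$ be unitary. Let $e^{-i\psi_1},\dots,e^{-i\psi_r}$, $r\le d$, be its distinct eigenvalues whose eigenspaces are not orthogonal to $u$. Let $\alpha_j>0$ be the squared norms of the corresponding projections of $u$, so that $\sum_j\alpha_j=1$. For all but finitely many $\theta$,

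$$\frac1{h_B(\theta)}=\sum_j\frac{\alpha_j}{1-\cos(\theta-\psi_j)}=-F'(\theta),\qquad F(\theta):=\sum_j\alpha_j\cot\frac{\theta-\psi_j}2 .$$

The function $H(z):=\sum_j\alpha_j(e^{i\psi_j}+z)/(e^{i\psi_j}-z)$ has positive real part in the unit disk. Moreover, $H(0)=1$ and $H(e^{i\theta})=iF(\theta)$. Hence $(H-1)/(H+1)$ is a finite Blaschke product vanishing at $0$. All its positive powers have mean zero on the circle, so its boundary values are uniformly distributed. Equivalently, $F(\theta)$ has the Cauchy density $1/(\pi(1+t^2))$.

On each of the $r$ arcs between its poles, $F$ decreases from $+\infty$ to $-\infty$. Thus, for measurable $\chi\ge0$,

$$\mathbb E\big[|F'|\chi(F)\big]=\frac r{2\pi}\int_{-\infty}^\infty\chi(t)\,dt. \tag{3.1}$$

By the Cauchy–Schwarz inequality and (3.1),

$$\frac14=\Big(\mathbb E\frac1{1+F^2}\Big)^2\le\mathbb E\frac1{|F'|}\cdot\mathbb E\frac{|F'|}{(1+F^2)^2}=\frac r4\,\mathbb E\,h_B .$$

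So $\mathbb E\,h_B\ge1/d$. Furthermore, with $\tau:=\sqrt{2/(\varepsilon d)}$,

$$\mathbb P(h_B\le\varepsilon)\le\mathbb P(|F|>\tau)+\varepsilon\,\mathbb E\big[|F'|\mathbf 1_{|F|\le\tau}\big]\le\frac2{\pi\tau}+\frac{\varepsilon d\tau}\pi=\frac2\pi\sqrt{2\varepsilon d}. \tag{3.2}$$

A general $B$ has a singular value decomposition $X\operatorname{diag}(\cos\tau_j)Y^H$. It is therefore the average of the unitary matrices $B_\pm:=X\operatorname{diag}(e^{\pm i\tau_j})Y^H$. Consequently $h_B\ge(h_{B_+}+h_{B_-})/2$, and both summands are nonnegative. This proves the first claim. The second follows from (3.2), applied to $B_+$ and $2\varepsilon$. □

**3.2. Comparison with CGNR.** Replacing $b$ by $e^{i\theta}b$ changes neither $c_k$ nor $s_k$. For MR we have the following result.

**THEOREM 3.2.** *Let $A=A^T$ be nonsingular, let $b$ be arbitrary, and set $l:=\lfloor k/2\rfloor$. Let $\theta$ be uniform on $[0,2\pi)$.*

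*(a)* $\quad c_l^2/(k+1)\le\mathbb E\,m_k(\theta)^2\le c_l^2$.

*(b)* $\quad\mathbb P\big(m_k(\theta)<\delta c_l/\sqrt{k+1}\big)\le4\delta/\pi$.

*(c) Let $k=2n-1$, and let $A$ have $n$ distinct singular values. Then there is a vector $b$ with $c_l>0$ and*

$$m_k(\theta)^2=\frac{2\sin^2((k+1)\theta)}{k+1}\,c_l^2\quad\text{for all }\theta. \tag{3.3}$$

*In particular, the lower bound in (a) is attained. This part also holds for $n=1$.*

*Proof.* (a), (b) The upper bound is (1.3). For the rest we may assume $c_l>0$. Then at least $l+1$ distinct $\sigma_j$ carry positive weight. Since $2l+2\ge k+1$, the form

$$\langle p,q\rangle:=\frac12\sum_jw_j\Big(p(\sigma_j)\overline{q(\sigma_j)}+p(-\sigma_j)\overline{q(-\sigma_j)}\Big)$$

is an inner product on $\Pi_k$. Even and odd polynomials are orthogonal, so the minimum of $\langle p,p\rangle$ over $\mathcal P_k$ is $c_l^2$. Hence $p(0)=\langle p,u\rangle/c_l$ for a unit vector $u\in\Pi_k$. Define an operator $B$ on $\Pi_k$ by

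$$\langle Bp,q\rangle:=\frac12\sum_jw_je^{2i\varphi_j}\Big(p(-\sigma_j)\overline{q(-\sigma_j)}-p(\sigma_j)\overline{q(\sigma_j)}\Big).$$

The Cauchy–Schwarz inequality gives $\|B\|\le1$. With $\varphi_j$ replaced by $\varphi_j+\theta$, the sum in (2.6) equals $\langle p,p\rangle-\operatorname{Re}(e^{2i\theta}\langle Bp,p\rangle)$. Therefore $m_k(\theta)^2=c_l^2\,h_B(2\theta)$, and Lemma 3.1 applies with $d=k+1$.

(c) Let $\ell_j$ be the Lagrange basis for $\lambda_1,\dots,\lambda_n$. Choose $w_j:=\ell_j(0)^2$ and $\varphi_j:=\pi j/(2n)$. By (2.8), $c_l^2=1/n$. The Lagrange basis for the $2n$ nodes $\pm\sigma_j$ consists of the polynomials $(1\pm t/\sigma_j)\ell_j(t^2)/2$. If $\sin2n\theta\ne0$, then (2.6) and (2.8) give

$$\frac1{m_k(\theta)^2}=\sum_{j=1}^n\frac1{\sin^2(2\theta+\pi j/n)}=\frac{n^2}{\sin^22n\theta}.$$

If $\sin 2n\theta=0$, one of the $2n$ weights in (2.6) vanishes, and $m_k(\theta)=0$. This proves (3.3). □

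In the example (3.3), MR gains a factor of at least $\sqrt{(k+1)/2}$ for *every* phase, although the condition number of $A$ may be arbitrarily close to $1$.

**3.3. Right-hand sides with uniform components.** The random vectors in [9, Section 7] have components in a square. They are not invariant under a change of phase, so a separate argument is needed.

**PROPOSITION 3.3.** *Let the components of $b$ be independent and uniform on $[-1,1]+i[-1,1]$. Then, for each $k$, with probability at least $1-3\delta$,*

$$c_{\lfloor k/2\rfloor}^2\le\frac{16(k+1)}{3\delta^3}\,m_k^2 .$$

*Proof.* List the numbers $\operatorname{Re}g_j$, $\operatorname{Im}g_j$ as $\beta_1,\dots,\beta_{2n}$, and the corresponding nodes $\sigma_j$, $-\sigma_j$ as $t_1,\dots,t_{2n}$. Each $\beta_j$ is the inner product of a unit vector with a uniform point of $[-1,1]^{2n}$. Thus $\mathbb E\beta_j^2=1/3$. By Ball's theorem [1], every hyperplane section of a cube of side $1$ has volume at most $\sqrt2$. Hence $\mathbb P(|\beta_j|\le t)\le\sqrt2\,t$.

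Let $F^2$ be the minimum of $\sum_jp(t_j)^2$ over real $p\in\mathcal P_k$. It is attained by an even polynomial, so $\mathbb E\,c_{\lfloor k/2\rfloor}^2\le F^2/3$. We may assume $F>0$. The vectors $v=(p(t_j))_j$, with $p\in\Pi_k$ real, then form a space of dimension $k+1$. On this space, $p(0)=a^Tv$ for a vector $a$ with $\|a\|=1/F$. Let $P$ be the orthogonal projector onto this space, and put

$$\tau:=\frac{\delta}{2\sqrt2\,(k+1)},\qquad I:=\{j\mid|\beta_j|\le\tau\},\qquad\tilde\beta_j:=\max\{|\beta_j|,\tau\}.$$

We have $\mathbb E\sum_{j\in I}P_{jj}\le\delta/2$ and $\mathbb E\tilde\beta_j^{-2}\le\int_0^{\tau^{-2}}\sqrt{2/y}\,dy=8(k+1)/\delta$. By Markov's inequality, with probability at least $1-3\delta$,

$$\sum_{j\in I}P_{jj}\le\frac12,\qquad\sum_j\frac{a_j^2}{\tilde\beta_j^2}\le\frac{8(k+1)}{\delta^2F^2},\qquad c_{\lfloor k/2\rfloor}^2\le\frac{F^2}{3\delta}. \tag{3.4}$$

Let $v$ correspond to the MR polynomial. Since $v_j^2\le P_{jj}\|v\|^2$, the first inequality gives $\sum_{j\in I}v_j^2\le\sum_{j\notin I}v_j^2$. Consequently $\sum_j\tilde\beta_j^2v_j^2\le2m_k^2$, and

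$$1=(a^Tv)^2\le2m_k^2\sum_j a_j^2/\tilde\beta_j^2 .$$

The other two inequalities in (3.4) finish the proof. □

## 4. The square-root law for CSYM.

We now compare $k$ steps of CSYM with $k$ steps of CGNR.

**4.1. The upper bound.** The idea is to convert the orthogonality relations of the CSYM residual into a formula that evaluates every polynomial of degree at most $k$ at the origin.

**THEOREM 4.1.** *Let $A=A^T$ be nonsingular with distinct singular values. Then, for every $b$ and every $k$,*

$$s_k^2\le(1+\gamma^{-1})\,\|b\|\,c_k. \tag{4.1}$$

*Proof.* Assume $s_k>0$. Let $Ur$ be the $k$th CSYM residual, and set

$$a_j:=\bar r_jg_j,\qquad d_j:=\sigma_j\bar r_j\bar g_j,\qquad\text{so that}\quad|d_j|=\sigma_j|a_j|. \tag{4.2}$$

The residual is orthogonal to $Cb,\dots,C^kb$. By (2.7), this implies $\sum_ja_j=s_k^2$ and

$$\sum_ja_j\lambda_j^\nu=0\quad(2\le2\nu\le k),\qquad\sum_jd_j\lambda_j^\nu=0\quad(1\le2\nu+1\le k). \tag{4.3}$$

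Consider the rational functions

$$f(z):=\sum_j\frac{a_j\lambda_j}{z-\lambda_j},\qquad h(z):=\sum_j\frac{d_j}{z-\lambda_j},\qquad\Phi(z):=\frac{f(z)f^\#(z)}z-h(z)h^\#(z).$$

Expanding at infinity and using (4.3), we find $ff^\#=O(|z|^{-k-1})$ and $hh^\#=O(|z|^{-k-2})$. Thus $\Phi=O(|z|^{-k-2})$.

Since $f(0)=-s_k^2$, the function $\Phi$ has a simple pole at $0$ with residue $s_k^4$. At $\lambda_j$, the coefficient of $(z-\lambda_j)^{-2}$ is $\lambda_j|a_j|^2-|d_j|^2$, which vanishes by (4.2). The pole is therefore at most simple, with residue

$$\rho_j=-|a_j|^2+2\operatorname{Re}\sum_{\nu\ne j}\frac{\bar a_ja_\nu\lambda_\nu-\bar d_jd_\nu}{\lambda_j-\lambda_\nu}.$$

For $Q\in\mathcal P_k$ we have $Q\Phi=O(|z|^{-2})$, so the residues of $Q\Phi$ sum to zero:

$$s_k^4=-\sum_j\rho_jQ(\lambda_j). \tag{4.4}$$

For $\nu\ne j$,

$$\frac{2(\lambda_\nu+\sigma_j\sigma_\nu)}{|\lambda_j-\lambda_\nu|}=\frac{2\sigma_\nu}{|\sigma_j-\sigma_\nu|}\le1+\gamma^{-1}.$$

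Together with (4.2), this yields $|\rho_j|\le(1+\gamma^{-1})|a_j|\sum_\nu|a_\nu|$. Now let $Q$ be the CGNR polynomial. By the Cauchy–Schwarz inequality,

$$\sum_\nu|a_\nu|\le s_k\|b\|\qquad\text{and}\qquad\sum_j|a_j||Q(\lambda_j)|\le s_kc_k .$$

Hence (4.4) gives $s_k^4\le(1+\gamma^{-1})s_k^2\|b\|c_k$. □

The first power of $1/\gamma$ is needed. For $A=\operatorname{diag}(1-\gamma,1+\gamma)$ and $b=(\sqrt{1+\gamma},\,i\sqrt{1-\gamma})^T$, we have $b^HCb=0$. Thus $s_1=\|b\|$, whereas $c_1\le E_1\|b\|\le2\gamma\|b\|$.

For real $A$ and $b$, CSYM reduces to MINRES. So (4.1) also compares MINRES with CGNR on real symmetric indefinite systems whose eigenvalues have distinct moduli.

**4.2. The lower bound.** With $R$ and $S$ as in (2.5), we use the polynomial

$$Q(\lambda):=R(\lambda)R^\#(\lambda)-\lambda S(\lambda)S^\#(\lambda)\in\mathcal P_k. \tag{4.5}$$

It appears in [12, Proposition 4.3], where it serves to count zeros. We show that, for random phases, its weighted $\ell_1$ norm is controlled by $s_k^2$. No bound on $R$ and $S$ separately is required. The key is the following lemma.

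**LEMMA 4.2.** *Let $p_j,q_j$, $j=1,\dots,n$, be fixed row vectors of length $d$. Let $z_1,\dots,z_n$ be independent and uniform on the unit circle. Let $M$ have the rows $y_j:=p_j+z_jq_j$, and put $G:=M^HM+\varepsilon I$ with $\varepsilon>0$. Then*

$$\mathbb E\sum_j\big|p_jG^{-1}p_j^H-q_jG^{-1}q_j^H\big|\le d.$$

*Proof.* Fix $j$ and condition on all $z_\nu$ with $\nu\ne j$. The matrix $H:=G-y_j^Hy_j$ is then fixed and positive definite. Put

$$\alpha:=p_jH^{-1}p_j^H,\qquad\beta:=q_jH^{-1}q_j^H,\qquad\eta:=q_jH^{-1}p_j^H,$$

$$D:=1+y_jH^{-1}y_j^H=1+\alpha+\beta+2\operatorname{Re}(z_j\eta).$$

The Sherman–Morrison formula gives $G^{-1}y_j^H=H^{-1}y_j^H/D$. It follows that $y_jG^{-1}y_j^H=1-1/D$ and

$$X_j:=p_jG^{-1}p_j^H-q_jG^{-1}q_j^H=\operatorname{Re}\big((p_j-z_jq_j)G^{-1}y_j^H\big)=\frac{\alpha-\beta}D .$$

The mean of $1/D$ over $z_j$ is $1/\Delta$, where $\Delta:=\big((1+\alpha+\beta)^2-4|\eta|^2\big)^{1/2}$. Since $|\eta|^2\le\alpha\beta$,

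$$\Delta^2\ge1+2(\alpha+\beta)+(\alpha-\beta)^2\ge(1+|\alpha-\beta|)^2 .$$

Therefore

$$\mathbb E_{z_j}|X_j|=\frac{|\alpha-\beta|}\Delta\le1-\frac1\Delta=\mathbb E_{z_j}\,y_jG^{-1}y_j^H .$$

Take full expectations and sum over $j$. The claim follows from $\sum_jy_jG^{-1}y_j^H=\operatorname{tr}(G^{-1}M^HM)\le d$. □

**THEOREM 4.3.** *Let $A=A^T$ be nonsingular. Fix the weights $w_j$ in (2.2), and let the phases $\varphi_j$ be independent and uniform. Put*

$$L_k:=\min_{Q\in\mathcal P_k}\sum_jw_j|Q(\lambda_j)| .$$

*If $L_k>0$, then*

$$\mathbb E\,\frac{L_k}{s_k^2}\le2k+1. \tag{4.6}$$

*Proof.* The case $k=0$ is trivial. For $k\ge1$, take the rows of length $k+1$

$$p_j:=\sqrt{w_j}\,(1,0,\sigma_j^2,0,\dots),\qquad q_j:=\sqrt{w_j}\,(0,\sigma_j,0,\sigma_j^3,\dots),$$

and form $M$ and $G$ as in Lemma 4.2. By (2.5), $s_k^2$ is the minimum of $\|Mt\|^2$ over all coefficient vectors $t$ with first component $1$.

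Let $t$ minimize $t^HGt$ under the same constraint, and call the minimum $s_{k,\varepsilon}^2$. Let $G'$ be $G$ without its first row and column, and let $p_j',q_j'$ be $p_j,q_j$ without their first entries. Block inversion gives

$$\frac{tt^H}{s_{k,\varepsilon}^2}=G^{-1}-\begin{bmatrix}0&0\\0&(G')^{-1}\end{bmatrix}. \tag{4.7}$$

Let $Q$ be the polynomial (4.5) associated with $t$. Then $w_jQ(\lambda_j)=|p_jt|^2-|q_jt|^2$. By (4.7),

$$\frac{w_jQ(\lambda_j)}{s_{k,\varepsilon}^2}=\big(p_jG^{-1}p_j^H-q_jG^{-1}q_j^H\big)-\big(p_j'(G')^{-1}p_j'^H-q_j'(G')^{-1}q_j'^H\big).$$

Apply Lemma 4.2 to the first bracket with $d=k+1$, and to the second with $d=k$. Since $Q\in\mathcal P_k$, we obtain $\mathbb E(L_k/s_{k,\varepsilon}^2)\le2k+1$. As $\varepsilon\downarrow0$, $s_{k,\varepsilon}$ decreases to $s_k$, and (4.6) follows by monotone convergence. □

*Example 4.4.* The constant in (4.6) cannot be less than $k+1$. Take $n=k+1$, $\sigma_j=\tau^j$, and $w_j=|\ell_j(0)|$, where $\ell_j$ is the Lagrange basis for the $\lambda_j$. The identity $1=\sum_j\ell_j(0)Q(\lambda_j)$ shows that $L_k\ge1$. As $\tau\to\infty$, we have $w_j\sim\prod_{\nu<j}(\sigma_\nu/\sigma_j)^2$.

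Number the columns of $M$ from $0$ to $k$, and divide column $\nu$ by $\sigma_1\cdots\sigma_\nu$. In row $j$, the entries in columns $j-1$ and $j$ (the latter if $j\le k$) then tend to $1$ in modulus, and all others tend to $0$. In any limiting matrix, column $0$ is $e_1$, and the orthogonal complement of the other columns is spanned by a vector with entries of equal modulus. Hence $s_k^2\to1/(k+1)$, uniformly in the phases.

**4.3. Random right-hand sides.** Combining the two bounds gives the main result.

**THEOREM 4.5.** *Let $A=A^T$ be nonsingular, and let $b$ be uniform on the unit sphere of $\mathbf C^n$. With probability at least $1-2\delta$, we have $\mu\ge\sqrt\delta/n$ and*

$$s_k^2\ge\delta^{3/2}n^{-3}\,c_k\quad\text{for all }k. \tag{4.8}$$

*If the singular values are distinct, then also $s_k^2\le(1+\gamma^{-1})c_k$ for all $k$.*

*Proof.* The vector $g$ is uniform on the sphere. Conditionally on the $w_j$, its phases are independent and uniform. Since $\sum_{k<n}(2k+1)=n^2$, Theorem 4.3 and Markov's inequality show that, with probability at least $1-\delta$,

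$$L_k\le n^2s_k^2/\delta\quad\text{for all }k<n .$$

Next, $\mathbb P(w_j\le t)=1-(1-t)^{n-1}\le nt$ for $0\le t\le1$. So $\mu\ge\sqrt\delta/n$ with probability at least $1-\delta$. For every $Q\in\mathcal P_k$,

$$\sum_jw_j|Q(\lambda_j)|\ge\mu\sum_j|g_jQ(\lambda_j)|\ge\mu c_k .$$

Thus $L_k\ge\mu c_k$, and (4.8) follows for $k<n$. For $k\ge n$ we have $c_k=0$. The last assertion is Theorem 4.1. □

On the event (4.8), $c_k\le s_k$ whenever $s_k\le\delta^{3/2}n^{-3}$. For such tolerances, CSYM therefore saves at most half of the products needed by CGNR, whatever the singular values are.

## 5. A lower bound for all deterministic algorithms.

We now drop the restriction to Krylov subspace methods. An algorithm is given $b$ and the singular values of $A$. It may request products $Av$ with adaptively chosen vectors $v$, and it returns an arbitrary vector $x$. Products with $A^H$ are included, because $A^Hv=\overline{A\bar v}$.

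The next proof combines Theorem 4.3 with two known devices. These are the extremal weights of worst-case CG analysis (cf. Greenbaum [10]) and the adaptive choice of an orthonormal basis (cf. Nemirovsky [14]).

**THEOREM 5.1.** *Fix $\sigma_1,\dots,\sigma_n>0$, a unit vector $b$, and $k\ge1$.*

*(a) Let $n\ge2k+1$. For every deterministic algorithm that uses at most $k-1$ products, there is a matrix $A=A^T$ with these singular values such that*

$$\|b-Ax\|^2\ge E_k/(2k+1).$$

*(b) Let the $\sigma_j$ be distinct. For every $A=A^T$ with these singular values, CSYM with $k$ products achieves*

$$\|b-Ax\|^2\le(1+\gamma^{-1})E_k .$$

*Proof.* Part (b) follows from Theorem 4.1 and $c_k\le E_k$.

For (a), assume $E_k>0$. The real polynomials in $\mathcal P_k$ form an affine space of dimension $k$. Its convex subsets $\{Q\mid|Q(\lambda_j)|<E_k\}$ have empty intersection. By Helly's theorem, the same is true when $j$ is restricted to some set $J$ of $k+1$ indices. The nodes $\lambda_j$, $j\in J$, are distinct, since otherwise some $Q\in\mathcal P_k$ would vanish at all of them.

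Let $\ell_j$ be their Lagrange basis, and put $\Lambda:=\sum_{j\in J}|\ell_j(0)|$. The interpolant of the values $\operatorname{sign}\ell_j(0)/\Lambda$ lies in $\mathcal P_k$, so $1/\Lambda\ge E_k$. The weights $w_j:=|\ell_j(0)|/\Lambda$ sum to $1$, and

$$\sum_{j\in J}w_j|Q(\lambda_j)|\ge1/\Lambda\ge E_k\quad\text{for all }Q\in\mathcal P_k .$$

Apply Theorem 4.3 to $\Sigma_J:=\operatorname{diag}(\sigma_j)_{j\in J}$. It yields a unit vector $g\in\mathbf C^{k+1}$ such that the $k$th CSYM residual norm $s$ for the pair $(\Sigma_J,g)$ satisfies $s^2\ge E_k/(2k+1)$.

Put $C_Jv:=\Sigma_J\bar v$. The vectors $g,C_Jg,\dots,C_J^kg$ are linearly independent. Otherwise $C_J$ would map the span of the first $k$ of them onto itself, which would force $s=0$. Orthonormalizing them gives a unitary matrix $V$ with $Ve_1=g$. The matrix $T:=V^H\Sigma_J\bar V$ is symmetric and upper Hessenberg, hence tridiagonal. Moreover,

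$$\min\big\{\|e_1-T\xi\|\ \big|\ \xi\in\operatorname{span}(e_1,\dots,e_k)\big\}=s. \tag{5.1}$$

We take $A:=W\tilde AW^T$, where $\tilde A:=T\oplus\operatorname{diag}(\sigma_j)_{j\notin J}$. The unitary matrix

$$W=[u_1\ \cdots\ u_{k+1}\ \ f_1\ \cdots\ f_{n-k-1}],\qquad u_1:=b,$$

is built while the algorithm runs. We may assume that the algorithm makes exactly $k-1$ requests $v_1,\dots,v_{k-1}$, and we put $v_k:=x$.

At stage $\nu=1,\dots,k$, the vectors $u_1,\dots,u_\nu$, $f_1,\dots,f_{\nu-1}$, and $v_\nu$ are known. Choose a unit vector $f_\nu$, orthogonal to the columns already chosen, such that

$$\bar v_\nu\in\operatorname{span}(u_1,\dots,u_\nu,f_1,\dots,f_\nu).$$

Then choose a unit vector $u_{\nu+1}$ orthogonal to all of these. Both choices are possible because $n\ge2k+1$. However $W$ is completed, $W^Tv_\nu$ is supported on the coordinates belonging to $u_1,\dots,u_\nu,f_1,\dots,f_\nu$. Since $T$ is tridiagonal, $Av_\nu$ is determined by the columns chosen so far. For $\nu<k$, it is returned to the algorithm.

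After stage $k$, complete $W$ arbitrarily. The resulting $A$ is symmetric, has the prescribed singular values, and is consistent with all answers. Component $k+1$ of $W^Tx$ vanishes. Hence, by (5.1),

$$\|b-Ax\|=\|e_1-\tilde AW^Tx\|\ge s. \qquad\square$$

## 6. Examples.

We now turn the estimates into counts of matrix-vector products. Let $n\to\infty$, suppose that $\gamma\ge n^{-a}$ for a fixed $a$, and let $b$ be uniform on the unit sphere. This distribution is invariant under $b\mapsto e^{i\theta}b$, so Theorem 3.2(b) applies to it. Use that theorem with $\delta=n^{-2}$, and Theorem 4.5 with $\delta=n^{-1}$. With probability $1-O(1/n)$, simultaneously for all $k<n$,

$$\begin{aligned}\log c_k&=\log E_k+O(\log n),\\ \log m_k&=\log E_{\lfloor k/2\rfloor}+O(\log n),\\ \log s_k&=\tfrac12\log E_k+O(\log n).\end{aligned} \tag{6.1}$$

In both examples the tolerance is $e^{-t}$ with $t/\log n\to\infty$, and the Takagi factor $U$ is arbitrary.

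*Example 6.1.* Let $\lambda_j=j$, a standard model of superlinear convergence [2]. Here $\gamma\ge1/(4n)$. Let $\phi_\nu$ be the orthonormal polynomials for the counting measure on $\{1,\dots,n\}$. The formulas for the discrete Chebyshev polynomials [16, Section 2.8] give

$$\phi_\nu(0)^2=\frac{2\nu+1}n\prod_{j=1}^\nu\frac{n+j}{n-j}.$$

The minimum of $\sum_j|Q(j)|^2$ over $\mathcal P_k$ is $1/\sum_{\nu\le k}\phi_\nu(0)^2$, and it lies between $E_k^2$ and $nE_k^2$. Hence, for $k=o(n)$,

$$-\log E_k=(1+o(1))\frac{k^2}{2n}+O(\log n).$$

Let $t=o(n)$. By (6.1), CGNR and MR each need $(1+o(1))\sqrt{8nt}$ products, while CSYM needs $(1+o(1))\sqrt{4nt}$. The real system (1.2) thus gives no asymptotic saving, and complex coefficients save the factor $\sqrt2$.

*Example 6.2.* Let $\lambda_1=e^{-T}$ with $T\ge1$, and let $\lambda_j=1+(j-1)/(n-1)$ for $j\ge2$. Then $\gamma$ is of order $1/n$. Put $\eta:=\log(3+\sqrt8)$. For $1\le k\le\sqrt{n-1}/2$, we claim that

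$$\min\Big\{\frac12,\frac{e^{T-k\eta}}{8k^2}\Big\}\le E_k\le\min\big\{1,\,4e^{T-(k-1)\eta}\big\}. \tag{6.2}$$

For the upper bound, use $Q=1$, or multiply $1-\lambda/\lambda_1$ by the Chebyshev polynomial of degree $k-1$ for $[1,2]$, normalized at $0$.

For the lower bound, let $Q$ be a real optimal polynomial, and suppose that $E_k\le1/2$. Markov's derivative inequality states that $\max|Q'|\le2k^2\max|Q|$ on $[1,2]$. Every point of this interval is within $1/(n-1)$ of a node, so $|Q|\le2E_k$ and $|Q'|\le4k^2E_k$ there. Chebyshev's growth inequality then gives $|Q'|\le4k^2e^{k\eta}E_k$ on $[0,1]$. Since $Q(0)-Q(\lambda_1)\ge1/2$, we obtain (6.2).

Let $T+t=o(\sqrt n)$. By (6.1) and (6.2), the numbers of products are asymptotically

$$\frac{2T+2t}\eta\quad\text{for CGNR and MR},\qquad\frac{T+2t}\eta\quad\text{for CSYM}.$$

By varying $T/t$, every limiting ratio in $[1,2]$ is obtained.

In both examples, Theorem 5.1 shows that the count for CSYM is also the asymptotically optimal worst-case count among all deterministic algorithms for the given singular values.

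## 7. Concluding remarks.

Averaged over one phase, the real symmetric system (1.2) reproduces the CGNR residual norms up to the factor $\sqrt{k+1}$, which is sharp for odd $k$. This gives a precise form to Freund's observation and shows how far it can be strengthened. Complex coefficients change the behavior qualitatively. For separated singular values and random right-hand sides, they replace $c_{\lfloor k/2\rfloor}$ by $\sqrt{c_k}$, up to polynomial factors. For $k<n/2$, no deterministic algorithm can guarantee substantially more from the singular values alone. A larger gain, such as that of QMR on Helmholtz problems in [9], has to rely on further properties of the system.

Several questions remain. We have not optimized the power of $n$ in (4.8). We do not know whether Theorem 5.1(a) extends to randomized algorithms or to $k\ge n/2$. Finally, superlinear convergence is sensitive to rounding, and the form of the square-root law in floating-point arithmetic is open.
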